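# A handicap-free polynomial algorithm for stable complementarity problems of bounded width over Cartesian products of symmetric cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a deterministic algorithm for complementarity problems over a Cartesian product of symmetric cones whose constraints are arranged along a tree. Consider a horizontal linear complementarity problem of encoding length $L$, with any number of cones of dimension at most $d$ and a coupling graph of treewidth $\tau$. If its Cartesian $P$-property survives relative perturbations of a given size $\eta$, the algorithm finds the solution to accuracy $\varepsilon$ in time $(L\eta^{-1}\log(2/\varepsilon))^{O(d\tau)}$. The handicap, which may be exponential for constant $\eta$, $d$ and $\tau$, does not enter this bound. Over the nonnegative orthant, we remove the perturbation assumption for strictly column diagonally dominant pairs and for the problems arising from turn-based games. In particular, discounted stochastic games, simple stochastic games and mean-payoff games are solvable exactly in polynomial time on graphs of any fixed treewidth.

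**Keywords:** horizontal linear complementarity problem, handicap, treewidth, Euclidean Jordan algebra, Cartesian product of symmetric cones, stochastic game.

## 1 Introduction

Kojima et al. [1] extended interior-point methods (IPMs) from monotone linear complementarity problems (LCPs) to $P_*(\kappa)$-LCPs. Asadi et al. [2] treated the horizontal LCP over a Cartesian product of symmetric cones (the Cartesian SCHLCP). For total rank $r$ and the Nesterov-Todd direction, their method needs $O((1+2\kappa)\sqrt r\log\varepsilon^{-1})$ iterations from a feasible start and $O((1+4\kappa)^3r^{3/2}\log\varepsilon^{-1})$ from an infeasible one. Such bounds are not polynomial in the input length, because the least admissible $\kappa$, the handicap, can be exponential [3]. Recently, for the orthant, E.-Nagy and Végh [4] replaced the handicap by its best value under row scalings, and Ma et al. [5] reduced the dependence to $\sqrt{1+\kappa}$. Removing it is a central open problem.

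In a Cartesian product, each cone often interacts with only a few others, so one may ask whether sparse coupling helps. Gärtner and Sprecher [6] solved tridiagonal and Hessenberg $P$-matrix LCPs in polynomial time. Bounded treewidth has mainly been studied for turn-based games, which reduce to complementarity problems with the $P$-property [7] and possibly exponential handicap [8]. For fixed treewidth, Obdržálek [9] solved parity games in polynomial time, and Chatterjee et al. [10] solved turn-based stochastic games in quasi-polynomial time. Quasi-polynomial algorithms for games on arbitrary graphs have since been announced; see [5, Section 1.2]. To our knowledge, no algorithm that is polynomial for every fixed treewidth was known for stochastic or mean-payoff games.

Here, we give an algorithm for complementarity systems arranged along a tree. It is polynomial when the width is bounded and the system is *stable* with an inverse-polynomial parameter. Stability means that the Cartesian $P$-property still holds when different constraints use slightly different copies of a variable. We verify it in three cases:

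1. Cartesian SCHLCPs whose $P$-property has a relative margin;
2. horizontal LCPs with a strictly column diagonally dominant pair;
3. discounted turn-based stochastic games, and through them simple stochastic and mean-payoff games.

The last two cases need no margin. We do not obtain a polynomial bound for all Cartesian $P_*(\kappa)$ problems of bounded treewidth, and our algorithm is not an IPM.

The algorithm maintains a union of exponentially many boxes that contains the solution, and handles it by dynamic programming on the tree [11]. Uniform discretization along a tree decomposition, as in Bienstock and Muñoz [12], costs a power of $1/\varepsilon$. We instead refine the grid according to the marginal distributions of the current set. The idea of shrinking a nonconvex candidate set by a constant factor is taken from Chen et al. [13], who used it to bound the number of queries, though not the running time, for $\ell_\infty$-contractions. Our new ingredient is a collision argument. By stability, any two surviving boxes nearly meet in some coordinate, while after refinement two random boxes rarely do. Hence half of the volume disappears in each iteration.

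The paper is organized as follows. Section 2 recalls Euclidean Jordan algebras (EJAs) and tree decompositions. Section 3 introduces the problem and the algorithm. Section 4 analyzes the surviving boxes, and Section 5 the refinement step. Section 6 derives the complexity bound and specializes it to the three cases. Section 7 concludes.

## 2 EJAs and Tree Decompositions

We refer to [14] for the theory of EJAs. For $\nu=1,\dots,m$, let $\mathcal J_\nu$ be an EJA with product $\circ$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, Frobenius norm $\|\cdot\|$ and cone of squares $\mathcal K_\nu$. The spectral decomposition gives $z=z^++z^-$ with $z^+,-z^-\in\mathcal K_\nu$ and $z^+\circ z^-=0$. The maps $z\mapsto z^\pm$ are continuous and positively homogeneous.

A pair $(x,s)$ is *complementary* if $x,s\in\mathcal K_\nu$ and $x\circ s=0$. Since $\mathcal K_\nu$ is self-dual, two complementary pairs satisfy

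$$\langle x-x',s-s'\rangle=-\langle x,s'\rangle-\langle x',s\rangle\le0. \tag{1}$$

All data are rational, and time means bit operations. Each algebra is given by its structure constants in a basis. After rational orthogonalization and rescaling, we may assume that the basis is orthogonal and that its vectors have norms in $[1,2]$. Then $\|u\|$ is nondecreasing in the absolute value of each coordinate. If $u$ has at most $n$ coordinates, then

$$\|u\|_\infty\le\|u\|\le2n\|u\|_\infty, \tag{2}$$

where $\|u\|_\infty$ is the largest absolute value of a coordinate.

A *tree decomposition* of a graph is a tree $T$ with a set of vertices $V_t$, called a bag, for each node $t$. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* is the least possible value of $\max_t|V_t|-1$.

For a graph with $k$ vertices and treewidth at most $\tau$, where $\tau\ge1$, an optimal decomposition can be found in time $k^{O(\tau)}$ [15]. We root $T$ and repeat bags so that every node has at most two children. We write $S_t$ for the intersection of $V_t$ with the bag of the parent of $t$, and put $S_t=\emptyset$ at the root. Every vertex lies in $V_t\setminus S_t$ for exactly one node $t$.

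## 3 The Cartesian SCHLCP and the Algorithm

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_m$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$. Given linear operators $\mathcal M,\mathcal N:\mathcal J\to\mathcal J$ and $b\in\mathcal J$, the Cartesian SCHLCP asks for $x,s$ with

$$\mathcal Mx+\mathcal Ns=b,\qquad x\circ s=0,\qquad x,s\in\mathcal K. \tag{3}$$

The pair $(\mathcal M,\mathcal N)$ has the *Cartesian $P$-property* (cf. [16]) if

$$\mathcal Mu+\mathcal Nv=0,\quad \langle u^{(\nu)},v^{(\nu)}\rangle\le0\ \text{ for all }\nu\quad\Longrightarrow\quad u=v=0. \tag{4}$$

By compactness, such a pair is Cartesian $P_*(\kappa)$ for some $\kappa\ge0$. That is, $\mathcal Mu+\mathcal Nv=0$ implies $\langle u,v\rangle\ge-4\kappa\sum_\nu\max\{\langle u^{(\nu)},v^{(\nu)}\rangle,0\}$.

**Lemma 3.1.** *If (4) holds, then (3) has exactly one solution.*

*Proof.* The solutions of (3) correspond, through $z=x-s$, to the solutions of $F(z):=\mathcal Mz^+-\mathcal Nz^-=b$. By (1) and (4), the continuous map $F$ is injective. By invariance of domain, its image contains a neighborhood of $0$. Positive homogeneity then shows that $F$ is surjective. $\square$

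We write the $i$th scalar equation of (3) as

$$\sum_\nu c_{i\nu}=b_i,\qquad c_{i\nu}:=\langle M_{i\nu},x^{(\nu)}\rangle+\langle N_{i\nu},s^{(\nu)}\rangle,$$

where $M_{i\nu},N_{i\nu}\in\mathcal J_\nu$. The *coupling graph* is the bipartite graph that joins equation $i$ to cone $\nu$ when $(M_{i\nu},N_{i\nu})\ne0$. The next definition is modeled on the componentwise distance to singularity [17].

**Definition 3.1.** The pair $(\mathcal M,\mathcal N)$ has *margin* $\eta\in(0,\frac12]$ if (4) holds for every pair $(\widetilde{\mathcal M},\widetilde{\mathcal N})$ such that, for all $i$ and $\nu$,

$$\|\widetilde M_{i\nu}-M_{i\nu}\|\le\eta\|M_{i\nu}\|,\qquad \|\widetilde N_{i\nu}-N_{i\nu}\|\le\eta\|N_{i\nu}\|.$$

Property (4) is open, so every pair satisfying it has some margin. A large margin does not bound the handicap.

**Example 3.1.** Let $m\ge3$ be odd, $\mathcal K=\mathbb R^m_+$, $\mathcal N=-I$ and $(\mathcal Mu)_k=u_k+3u_{k-1}$, with indices modulo $m$. The coupling graph is a cycle. All nonzero terms in the expansions of the principal minors of $\mathcal M$ are positive, so the pair has margin $\frac12$.

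Take $u_k=(-2)^k$ for $k=0,\dots,m-1$. Then $u_k(\mathcal Mu)_k=-4^k/2$ for $k\ge1$, while $0<u_0(\mathcal Mu)_0\le2^{m+1}$. Hence $1+4\kappa\ge2^{m-4}$.

Row scaling does not help. The scalings with handicap at most a given number form a convex set [4], which here is invariant under cyclic shifts. If it is nonempty, it therefore contains a multiple of the identity.

### 3.1 Tree systems and stability

A *tree system* has a vector $z\in\mathbb R^n$ of unknowns, divided into *blocks*. The blocks are $x^{(\nu)}$ and $s^{(\nu)}$ for $\nu=1,\dots,m$, together with any number of auxiliary scalars. Each node $t$ of a tree contains some of the blocks, and the nodes containing a given block form a nonempty subtree.

Let $z|_t$ be the part of $z$ contained in $t$. Each node carries a constraint $z|_t\in C_t$ of one of two kinds:

- at a *linear node*, the constraint is $E_tz|_t=b_t$;
- at the *cone node* of $\nu$, we have $z|_t=(x^{(\nu)},s^{(\nu)})$, and this pair must be complementary.

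There is one cone node for each $\nu$. The *width* is the least integer $w\ge1$ such that every $C_t$ lies in an affine space of dimension at most $w$.

A *family* $(u^t)$ assigns to each node $t$ a vector $u^t$ with one component $u^t_j$ for each block $j$ in $t$. It is *sign-reversing* if, at every cone node, the two components have nonpositive inner product.

**Definition 3.2.** Let $\eta\in(0,\frac12]$. A family is *$\eta$-coherent* if it is sign-reversing, $E_tu^t=0$ at all linear nodes, and

$$\|u^{t'}_j-u^t_j\|\le\eta\|u^t_j\|\quad\text{whenever }t\text{ and }t'\text{ contain }j. \tag{5}$$

The tree system is *$\eta$-stable* if the zero family is its only $\eta$-coherent family.

By (5), all copies of a scalar block have the same sign in $\{-,0,+\}$. By (1), the difference of two solutions gives a coherent family. Thus a stable system has at most one solution.

A tree decomposition of the coupling graph turns (3) into a tree system as follows. Assign each edge $(i,\nu)$ to one node whose bag contains both ends. Put $x^{(\nu)}$ and $s^{(\nu)}$ into every node $t$ with $\nu\in V_t$, and attach the cone node of $\nu$ to one such node. For each equation $i\in S_t$, put a new scalar $f_{t,i}$ into $t$ and its parent. For each equation $i\in V_t$, impose at $t$

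$$\sum_{\substack{t'\text{ child of }t\\ i\in S_{t'}}}f_{t',i}\;+\sum_{\nu:\ (i,\nu)\text{ assigned to }t}c_{i\nu}\;=\;\begin{cases}f_{t,i},&i\in S_t,\\ b_i,&i\notin S_t.\end{cases} \tag{6}$$

The $f_{t,i}$ are partial sums of the equations, so this *standard tree system* is equivalent to (3). If the bags have at most $\tau+1$ elements and $\dim\mathcal J_\nu\le d$ for all $\nu$, its width is at most $2d(\tau+1)$.

**Lemma 3.2.** *If $(\mathcal M,\mathcal N)$ has margin $\eta$, then the standard tree system is $\eta'$-stable, where $\eta'=\eta/(2|T|)$.*

*Proof.* Take an $\eta'$-coherent family, and let $(u^{(\nu)},v^{(\nu)})$ be its value at the cone node of $\nu$. Any other copy $u'$ of $u^{(\nu)}$ satisfies $\|u'-u^{(\nu)}\|\le\eta'\|u^{(\nu)}\|$. Therefore $\langle M_{i\nu},u'\rangle=\langle\widehat M_{i\nu},u^{(\nu)}\rangle$ for some $\widehat M_{i\nu}$ with $\|\widehat M_{i\nu}-M_{i\nu}\|\le\eta'\|M_{i\nu}\|$. The same holds for $N_{i\nu}$. Moreover, the copy of $f_{t,i}$ at the parent of $t$ is its copy at $t$ times a factor in $[1-\eta',1+\eta']$.

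Substituting the homogeneous form of (6) from the leaves upwards, we get

$$\sum_\nu\lambda_{i\nu}\left(\langle\widehat M_{i\nu},u^{(\nu)}\rangle+\langle\widehat N_{i\nu},v^{(\nu)}\rangle\right)=0\quad\text{for all }i,$$

where $\lambda_{i\nu}$ is a product of fewer than $|T|$ such factors. The relative change of each coefficient is at most $(1+\eta')^{|T|}-1\le e^{\eta/2}-1\le\eta$. Hence $u=v=0$. By (5) and (6), the whole family vanishes. $\square$

### 3.2 Consistent boxes and the algorithm

Until the end of the proof of Theorem 6.1, we fix an $\eta$-stable tree system of encoding length $L\ge n$ that has a solution $z^*$. We also fix $\varepsilon\in(0,1)$. Rounding down, we assume that $\eta$ and $\varepsilon$ are powers of two. Put

$$H=2^{10L},\qquad G=24H/\eta,\qquad \Gamma=G^n.$$

Let $R$ be the least power of two greater than $2^L\Gamma$, and let $h$ be the largest power of two not exceeding $\varepsilon/(12n^2\Gamma^2)$. Finally, let

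$$h_1=4n\Gamma h,\qquad D=\log_2(2R/h)=O\!\left(L^2+L\log\eta^{-1}+\log\varepsilon^{-1}\right).$$

For each coordinate $i=1,\dots,n$, we keep a partition $\mathcal P_i$ of $[-R,R)$ into half-open intervals. These arise by repeated halving and have length at least $h$.

A *box* is a product $I_1\times\dots\times I_n$ with $I_i\in\mathcal P_i$. It is *consistent* if, for every node $t$, its projection onto the coordinates of $t$ contains a point of $C_t$. We call such a point a *witness*. Witnesses at different nodes need not agree. A box is *small* if all its sides have length at most $h_1$.

For an interval $I$, let $I^*$ be the closed interval with the same center and length $(3+16/\eta)|I|$. The algorithm is given in Figure 1.

> **Input parameters:** an $\eta$-stable tree system that has a solution, the number $\eta$, and the precision $\varepsilon$.
>
> **Output:** a point $z$ with $\|z-z^*\|_\infty\le\varepsilon$.
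>
> **Step 0.** Set $\mathcal P_i:=\{[-R,R)\}$ for all $i$.
>
> **Step 1.** If there is a small consistent box, return its center and stop.
>
> **Step 2 (elimination step).** Let $\Omega$ be the union of the consistent boxes. Let $\pi_i$ be the $i$th marginal of the uniform distribution on $\Omega$.
>
> **Step 3 (refinement step).** Keep $\pi_1,\dots,\pi_n$ fixed. While some $\mathcal P_i$ contains an interval $I$ with $|I|>h$ and $\pi_i(I^*)>1/(8n)$, replace $I$ by its two halves.
>
> **Step 4.** Go to Step 1.

*Figure 1: The algorithm.*

**Remark 3.1.** The boxes are never listed. Lemma 6.1 shows how to carry out the steps on the tree.

## 4 Analysis of the Consistent Boxes

We first turn stability into an error bound. Its constant $\Gamma$ is exponentially large, but only $\log\Gamma$ will affect the running time.

**Lemma 4.1.** *Let $\delta>0$, and let $(u^t)$ be a sign-reversing family with $\|E_tu^t\|_\infty\le\delta$ at all linear nodes. Suppose that*

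$$\|u_j^{t'}-u_j^t\|\le\frac\eta4\|u_j^t\|+\delta\quad\text{whenever }t\text{ and }t'\text{ contain }j. \tag{7}$$

*Then $\|u^t_j\|\le\Gamma\delta$ for all $t$ and $j$.*

*Proof.* Put $\omega_j=\max_t\|u_j^t\|$, and suppose that some $\omega_j$ exceeds $G^n\delta$. There are at most $n-1$ other blocks. Hence one of the intervals $(G^k\delta,G^{k+1}\delta]$, $k=0,\dots,n-1$, contains no $\omega_j$. Write it as $(\lambda,G\lambda]$, so that $\lambda\ge\delta$.

Call a block *light* if $\omega_j\le\lambda$ and *heavy* if $\omega_j>G\lambda$. At least one block is heavy. By (7), $\omega_j\le\frac98\|u_j^t\|+\lambda$. Thus every copy of a heavy block satisfies

$$\|u_j^t\|\ge G\lambda/2=12H\lambda/\eta. \tag{8}$$

Replace all copies of the light blocks by zero. The family remains sign-reversing. At a linear node $t$, the residual $\rho$ of the homogeneous equations now satisfies $\|\rho\|_\infty\le(1+n2^L)\lambda$. It lies in the range of the submatrix $E'$ of $E_t$ formed by the columns of the heavy blocks.

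If $\rho\neq0$, solve $E'\xi=\rho$ using a maximal nonsingular submatrix of $E'$. By Cramer's rule, the entries of its inverse have absolute value at most $2^{4L}$ [18, Chapter 3]. By (2), each block of $\xi$ has norm at most

$$2n^2\,2^{4L}(1+n2^L)\lambda\le H\lambda.$$

Subtract $\xi$ from the heavy blocks at $t$. Doing this at every linear node gives a sign-reversing family $(\hat u^t)$ with $E_t\hat u^t=0$.

For a heavy block, (8) gives $\|\hat u_j^t\|\ge\frac12\|u_j^t\|>0$. From (7) and (8), we obtain

$$\|\hat u_j^{t'}-\hat u_j^t\|\le\frac\eta4\|u_j^t\|+3H\lambda\le\frac\eta2\|u_j^t\|\le\eta\|\hat u_j^t\|.$$

The light blocks satisfy (5) trivially. Thus $(\hat u^t)$ is nonzero and $\eta$-coherent, which contradicts stability. $\square$

**Lemma 4.2.** *The solution $z^*$ always lies in a consistent box. Every point $z$ of a small consistent box satisfies $\|z-z^*\|_\infty\le\varepsilon$.*

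*Proof.* Lemma 4.1 with $u^t=z^*|_t$ and $\delta=2^L$ gives $\|z^*\|_\infty<R$. The box containing $z^*$ is consistent, with witnesses $z^*|_t$.

Let $a^t$ be witnesses of a small consistent box, and put $u^t=a^t-z^*|_t$. By (1) and (2), this family satisfies the hypotheses of Lemma 4.1 with $\delta=2nh_1$. Consequently,

$$\|z-z^*\|_\infty\le(2n\Gamma+1)h_1\le12n^2\Gamma^2h\le\varepsilon. \qquad\square$$

We call two boxes $\prod_iI_i$ and $\prod_iI_i'$ *separated* if

$$\max\{|I_i|,|I_i'|\}\le\max\left\{h,\ \frac\eta8\operatorname{dist}(I_i,I_i')\right\}\quad\text{for all }i. \tag{9}$$

**Lemma 4.3.** *If two consistent boxes are separated, then both are small.*

*Proof.* Let $u^t$ be the difference of their witnesses at $t$. This family is sign-reversing by (1), and $E_tu^t=0$ at the linear nodes.

For a coordinate $i$ contained in $t$ and $t'$, we have $|u_i^t|\ge\operatorname{dist}(I_i,I_i')$. So (9) gives

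$$|u_i^{t'}-u_i^t|\le|I_i|+|I_i'|\le\frac\eta4|u_i^t|+2h.$$

The norm is monotone in the absolute values of the coordinates. Together with (2), this yields (7) with $\delta=4nh$. By Lemma 4.1, $\operatorname{dist}(I_i,I_i')\le4n\Gamma h=h_1$ for all $i$. The claim now follows from (9). $\square$

## 5 Analysis of the Refinement Step

This section shows that a refinement step creates few intervals and removes half of the volume.

**Lemma 5.1.** *One refinement step adds at most $144nD/\eta$ intervals to each $\mathcal P_i$.*

*Proof.* There are $D$ possible lengths greater than $h$. Fix one, and consider all intervals $I$ of this length that can arise by halving $[-R,R)$. A real number lies in at most $4+16/\eta\le18/\eta$ of their enlargements. Hence $\sum_I\pi_i(I^*)\le18/\eta$. At most $144n/\eta$ of these intervals can therefore satisfy $\pi_i(I^*)>1/(8n)$. $\square$

**Lemma 5.2.** *Let $\Omega$ and $\Omega'$ be the unions of the consistent boxes before and after a refinement step. If no small consistent box exists after the step, then*

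$$\operatorname{vol}\Omega'\le\tfrac12\operatorname{vol}\Omega.$$

*Proof.* Witnesses of a new box are also witnesses of the old box containing it. Thus $\Omega'\subseteq\Omega$.

Draw $z$ and $z'$ independently and uniformly from $\Omega$. Let $I_i$ and $I_i'$ be the intervals of the refined partition $\mathcal P_i$ that contain $z_i$ and $z_i'$.

Suppose that $z,z'\in\Omega'$. By Lemma 4.3, inequality (9) fails for some $i$. If $|I_i|\ge|I_i'|$, this means that $|I_i|>h$ and $\operatorname{dist}(I_i,I_i')<8|I_i|/\eta$. It follows that $I_i'\subseteq I_i^*$. Therefore the event

$$|I_i|>h\quad\text{and}\quad z_i'\in I_i^* \tag{10}$$

occurs. If $|I_i|<|I_i'|$, the same event occurs with $z$ and $z'$ exchanged.

When Step 3 ends, every $I\in\mathcal P_i$ with $|I|>h$ has $\pi_i(I^*)\le1/(8n)$. Conditioning on $z$, we see that (10) has probability at most $1/(8n)$. There are $2n$ such events, so

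$$\left(\frac{\operatorname{vol}\Omega'}{\operatorname{vol}\Omega}\right)^2=\Pr[z,z'\in\Omega']\le\frac{2n}{8n}=\frac14. \qquad\square$$

**Lemma 5.3.** *The algorithm stops after at most $nD+1$ refinement steps. Throughout, the partitions have at most $Q=O(n^3D^2/\eta)$ endpoints in total.*

*Proof.* The initial volume is $(2R)^n=2^{nD}h^n$. By Lemma 4.2, the volume never falls below $h^n$. Lemma 5.2 now gives the first claim, and Lemma 5.1 gives the second. $\square$

## 6 Complexity Analysis

It remains to bound the cost of one iteration.

**Lemma 6.1.** *Steps 1–3 can be carried out in time $(LQ)^{O(w)}$.*

*Proof.* A *local box* at $t$ is a choice of one interval for each coordinate of $t$ such that the product meets $C_t$. The endpoints define at most $Q$ affine functions on an affine space of dimension at most $w$ containing $C_t$. These functions have at most $\sum_{k\le w}2^k\binom Qk\le(2Q+1)^w$ sign patterns. The same bound therefore holds for the number of local boxes, and for the number of their projections onto any set of coordinates.

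We list the local boxes by adding one coordinate at a time and discarding the choices that miss $C_t$. At a linear node, each test is a system of weak and strict linear inequalities, which is solved in polynomial time. At a cone node, we write $x^{(\nu)}$ and $s^{(\nu)}$ as squares. The test is then an existential sentence with $O(w)$ real variables and $O(w)$ polynomials of degree at most two. By Renegar's theorem [19], it is decided in time $(2w)^{O(w)}$ times a polynomial in the bit length of the coefficients.

The nodes containing a coordinate are connected. Hence the consistent boxes correspond bijectively to choices of one local box per node such that adjacent nodes agree on their common coordinates.

Root the tree, and charge each coordinate to the highest node containing it. Given weights $\ell_i(I)$ for $I\in\mathcal P_i$, compute from the leaves upwards

$$W_t(\beta)=\prod_{i\text{ charged to }t}\ell_i(\beta_i)\ \prod_{t'\text{ child of }t}\ \sum_{\beta'\text{ agreeing with }\beta}W_{t'}(\beta'),$$

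where $\beta$ and $\beta'$ are local boxes at $t$ and $t'$. The sum of these values at the root equals the sum of $\prod_i\ell_i(I_i)$ over all consistent boxes.

The weights $\ell_i(I)=|I|$ give $\operatorname{vol}\Omega$. Replacing one weight function by $\ell_i(I)=|I\cap J|$ gives $\pi_i(J)\operatorname{vol}\Omega$ for an interval $J$. Step 3 needs $O(Q)$ such values, all computed with the partitions from Step 2.

The indicators of $|I|\le h_1$, used as weights, count the small consistent boxes. If the count is positive, one such box is found by descending through positive table entries. All numbers involved have bit length polynomial in $L$ and $D$. $\square$

Combining Lemmas 4.2, 5.3 and 6.1, we arrive at the main result.

**Theorem 6.1.** *Let an $\eta$-stable tree system of width $w$ and encoding length $L$ have a solution $z^*$. Given the system, $\eta$ and $\varepsilon\in(0,1)$, the algorithm computes $z$ with $\|z-z^*\|_\infty\le\varepsilon$ in time*

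$$\left(L\,\eta^{-1}\log(2/\varepsilon)\right)^{O(w)}.$$

*If all cones are half-lines, then $z^*$ can be computed exactly in time $(L/\eta)^{O(w)}$.*

*Proof.* Only the last claim remains. Replace each complementarity condition by nonnegativity and one equation, $x^{(\nu)}=0$ or $s^{(\nu)}=0$, that holds at $z^*$. By uniqueness, the resulting polyhedron is $\{z^*\}$. Hence $z^*$ is rational, with encoding length polynomial in $L$. Continued fractions recover it from an approximation with $\log\varepsilon^{-1}$ polynomial in $L$ [18, Chapters 6 and 10]. $\square$

Applying the theorem to the standard tree system, and using Lemmas 3.1 and 3.2, we obtain the following corollary.

**Corollary 6.1.** *Let the Cartesian SCHLCP (3) have encoding length $L$, cones of dimension at most $d$, a coupling graph of treewidth at most $\tau$, and a given margin $\eta$. Then its solution can be computed to within $\varepsilon$ in each coordinate in time*

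$$\left(L\,\eta^{-1}\log(2/\varepsilon)\right)^{O(d\tau)},$$

*whatever its handicap.*

The margin may be exponentially small. In the next two subsections, we add auxiliary variables that make the tree system $\frac12$-stable regardless of the margin. Both proofs use only that the copies of a scalar have the same sign.

### 6.1 Diagonally dominant pairs

Consider the horizontal LCP

$$Ax-Bs=b,\qquad x,s\in\mathbb R^m_+,\qquad x^Ts=0, \tag{11}$$

where, for all $j$,

$$\alpha_j:=A_{jj}-\sum_{i\ne j}|A_{ij}|>0,\qquad \beta_j:=B_{jj}-\sum_{i\ne j}|B_{ij}|>0. \tag{12}$$

Its graph joins $i\ne j$ when one of $A_{ij},A_{ji},B_{ij},B_{ji}$ is nonzero.

**Corollary 6.2.** *If (12) holds and the graph has treewidth at most $\tau$, then (11) can be solved exactly in time $(2^\tau L)^{O(\tau)}$, where $L$ is its encoding length.*

*Proof.* Take a tree decomposition of the graph. Reading each index $i$ as both an equation and a cone, we get a decomposition of the coupling graph. Form its standard tree system, in which $c_{ij}=A_{ij}x_j-B_{ij}s_j$. Define

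$$\bar c_{jj}=c_{jj},\qquad \bar c_{ij}=-|A_{ij}|x_j+|B_{ij}|s_j\quad(i\ne j).$$

For $j\in V_t$, let $g_{t,j}$ be the sum of $\bar c_{ij}$ over the pairs $(i,j)$ assigned to the subtree of $t$. It is a linear form in $x_j$ and $s_j$. If $j\notin S_t$, it equals $\alpha_jx_j-\beta_js_j$.

For each $\sigma\in\{\pm1\}^{S_t}$, add the scalar

$$\phi_{t,\sigma}=\sum_{i\in S_t}\sigma_i(f_{t,i}-g_{t,i})$$

to $t$ and to its parent, if there is one, with this defining equation in each. The width remains $O(\tau)$, and the encoding length is $2^{O(\tau)}L^{O(1)}$.

Consider a $\frac12$-coherent family. Choose $\sigma\in\{\pm1\}^m$ such that $\sigma_jx_j\ge0\ge\sigma_js_j$ for all copies of $x_j$ and $s_j$ in the family. Fix a node $t$ of the decomposition, and evaluate all forms at the copies in $t$. Then $\sigma_ic_{ij}\ge\sigma_j\bar c_{ij}$ for every pair assigned to $t$.

The homogeneous form of (6) and the definition of $g$ give

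$$\sum_{i\in S_t}\sigma_if_{t,i}=\sum_{t'}\sum_{i\in S_{t'}}\sigma_if_{t',i}+\sum_{(i,j)}\sigma_ic_{ij},$$

$$\sum_{j\in V_t}\sigma_jg_{t,j}=\sum_{t'}\sum_{j\in S_{t'}}\sigma_jg_{t',j}+\sum_{(i,j)}\sigma_j\bar c_{ij}.$$

Here $t'$ runs over the children of $t$ in the decomposition, and $(i,j)$ over the pairs assigned to $t$. Subtracting, and restricting $\sigma$ where needed, we obtain

$$\phi_{t,\sigma}\ge\sum_{t'}\phi_{t',\sigma}+\sum_{j\in V_t\setminus S_t}\left(\alpha_j|x_j|+\beta_j|s_j|\right).$$

The two copies of $\phi_{t',\sigma}$ have the same sign. By induction from the leaves, every $\phi_{t,\sigma}$ is nonnegative. If some $(x_j,s_j)$ is nonzero, then $\phi_{t,\sigma}$ is positive at the node with $j\in V_t\setminus S_t$ and at all its ancestors. But it is zero at the root.

Thus all $x_j$ and $s_j$ vanish, and so do the auxiliary variables. The system is therefore $\frac12$-stable. Applied to families whose copies agree, this also gives (4), so a solution exists by Lemma 3.1. Theorem 6.1 completes the proof. $\square$

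### 6.2 Turn-based games

A *discounted turn-based stochastic game* consists of a directed graph in which every vertex has an outgoing arc, arc rewards $r_{ij}$, and a discount factor $\gamma\in[0,1)$. Each vertex is a maximizing, minimizing or random vertex. A random vertex $i$ has positive probabilities $p_{ij}$, summing to one, on its outgoing arcs. All numbers, including $\gamma$, are rational and encoded in binary.

The value vector is the unique fixed point of the contraction given by

$$y_i=\max_j\,(r_{ij}+\gamma y_j),\qquad y_i=\min_j\,(r_{ij}+\gamma y_j),\qquad\text{or}\qquad y_i=\sum_jp_{ij}(r_{ij}+\gamma y_j), \tag{13}$$

according to the type of $i$. The treewidth of the game is that of its underlying undirected graph.

We use two known reductions. Condon [20] showed that the values of a simple stochastic game can be recovered in polynomial time from those of its discounted version, for a suitable $\gamma$ of polynomial encoding length. Zwick and Paterson [21] showed the same for mean-payoff games. In the form (13), neither reduction changes the graph, apart from loops at sinks.

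**Corollary 6.3.** *Let a discounted turn-based stochastic game, a simple stochastic game or a mean-payoff game have encoding length $L$ and treewidth at most $\tau$. Then its values can be computed exactly in time $L^{O(\tau)}$.*

*Proof.* It suffices to solve (13). Take a tree decomposition, and assign each arc to a node whose bag contains its ends. By repeating bags, we may assume that each node receives at most one arc.

For each arc $(i,j)$, introduce at its node a variable equal to $r_{ij}+\gamma y_j$. For each vertex $i$, move upwards through the nodes containing $i$ and combine the variables of its outgoing arcs two at a time. Use the maximum, the minimum or the conditional average, according to the type of $i$. Keep each partial result in the bags between its creation and its use. Equate the final result with $y_i$, regarding this equation as an average of two equal terms.

The bags now contain $O(\tau)$ variables. Number the arc variables first and the others in order of definition. Each variable then has one equation, contained in a single bag, of one of the forms

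$$y_i=\max\{y_j,y_k\},\qquad y_i=\min\{y_j,y_k\},\qquad y_i=py_j+(1-p)y_k,\qquad y_i=r+\gamma y_j. \tag{14}$$

Here $0\le p\le1$, and $j,k<i$ in the first three forms.

The first form says that $x=y_i-y_j$ and $s=y_i-y_k$ are complementary in $\mathbb R_+$. The second says the same of their negatives. Adding these variables and their cone nodes, we get a tree system that has a solution.

Finally, for any two variables $y_j,y_k$ that share a bag, introduce a scalar equal to $y_j-y_k$. Put it, with its defining equation, into every node that contains both. These nodes form a subtree. The width is $O(\tau)$, and the encoding length is polynomial in $L$.

Consider a $\frac12$-coherent family, and let $u^t_j$ be its copy of $y_j$ at $t$. The signs of $u_j^t$ and of $u_j^t-u_k^t$ do not depend on $t$. We construct numbers $\bar u_j$ and strictly increasing functions $\psi_t:\mathbb R\to\mathbb R$ such that

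$$\psi_t(0)=0,\qquad \bar u_j=\psi_t(u_j^t)\quad\text{for all }y_j\text{ in }t.$$

At the root, take the identity. At any other bag $t$, the numbers $\bar u_j$ already defined are those of the variables shared with the parent. Together with $0$, they are ordered exactly as the corresponding $u_j^t$, including ties. Hence a suitable $\psi_t$ exists, and we use it to define the remaining $\bar u_j$ in $t$.

Suppose that $\max_j\bar u_j>0$, and let $i$ be the least index attaining the maximum. At the node $t$ containing the equation of $y_i$, we have $u_i^t>0$ and $u_i^t\ge u_j^t$ for all $y_j$ in $t$. The latter inequality is strict for $j<i$. Each form in (14) now gives a contradiction:

- The first two require $(u_i^t-u_j^t)(u_i^t-u_k^t)\le0$, since the signs of $x$ and $s$ agree with those at the cone node. But both factors are positive.
- The third requires $u_i^t=pu_j^t+(1-p)u_k^t<u_i^t$.
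- The fourth requires $u_i^t=\gamma u_j^t\le\gamma u_i^t<u_i^t$.

Therefore all $u_j^t\le0$. Applying this to the negated family shows that they all vanish, and so do the other variables. The system is thus $\frac12$-stable, and Theorem 6.1 gives the result. $\square$

## 7 Conclusion

We analyzed a volume-reduction algorithm for stable complementarity systems arranged along a tree. It solves the Cartesian SCHLCP in polynomial time, independently of the handicap, when the cone dimensions and the treewidth are bounded and the $P$-property has an inverse-polynomial margin. For every fixed treewidth, it solves strictly column diagonally dominant horizontal LCPs and discounted, simple stochastic and mean-payoff games exactly in polynomial time, with no margin assumption. Whether the margin can be dropped for all Cartesian $P_*(\kappa)$ problems of bounded treewidth and cone dimension remains open.
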